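# The Value of Adaptive Sample Selection for the Worst-Off Group in Gaussian Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Zhu, Brunskill and Wager (2024) show how to divide a trial among $G$ groups so as to minimize the largest expected regret. They leave aside the ex post version of this criterion, the expected largest regret. We determine how far sample selection can reduce ex post regret in their model (Gaussian outcomes, known variances, 1:1 assignment) when enrollment may proceed in waves under a hard budget. We prove a lower bound for each number of waves and construct designs that match it up to remainder terms. With equal variances, $G\to\infty$, and a budget much larger than $G\sqrt{\log G}$, the minimax regret is $\sqrt{2\log G}-\gamma+o(1)$ standard errors. Here $\gamma=0$ for one wave, $\gamma\approx0.385$ for two waves, and $\gamma=\sqrt{2/\pi}$ for three or more, including fully sequential enrollment. With unequal variances, regret is governed by the entropy of the variance shares, and the variance-proportional allocation can require order $\log G$ times more participants than necessary.

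## 1 Introduction

A randomized trial that informs separate treatment decisions for many subpopulations is likely to get some of them wrong. How small can the experimenter make the loss of whichever group ends up served worst? How much is gained by enrolling in waves, so that early outcomes determine who is recruited later?

Hu et al. (2024) study whom to enroll under a minimax-regret criterion. Writing $R_g$ for the regret in group $g$, they show that an egalitarian planner who minimizes the worst case of $\max_g\mathbb E[R_g]$ should sample groups in proportion to their outcome variances. In this result the allocation is fixed in advance, and the worst-off group is identified before the data are drawn. In a footnote they point out, without pursuing it, the alternative in which the worst-off group depends on the realized data. That leads to the *ex post* criterion $\mathbb E[\max_gR_g]$.

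This paper finds how far their egalitarian solution can be improved under the ex post criterion, by any fixed or adaptive design. We keep their model: there are $G$ groups with unrestricted treatment effects, outcomes are Gaussian with known variances, assignment is 1:1, and at most $N$ participants may be enrolled.

Our main finding is easiest to state for equal variances. Let $\mathrm{se}$ be the standard error of a group's estimated effect under equal allocation. If $G\to\infty$ and $N/(G\sqrt{\log G})\to\infty$, the minimax ex post regret over designs with $w$ waves is

$$
\mathrm{se}\cdot\Big(\sqrt{2\log G}-\gamma_w+o(1)\Big),\qquad \gamma_1=0,\quad\gamma_2\approx0.385,\quad\gamma_3=\dots=\gamma_\infty=\sqrt{2/\pi}\approx0.798 .
$$

In this limit, adaptivity is worth exactly $\sqrt{2/\pi}$ standard errors. A second wave secures just under half of that amount, a third secures the rest, and further waves add only $o(1)$.

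For unequal variances, let $p_g$ be group $g$'s share of the total variance. When the entropy of $p$ diverges and rounding is negligible, this entropy replaces $\log G$ in the leading term. The leading term is attained by sampling roughly in proportion to $p_g\log(1/p_g)$ rather than $p_g$. We prove the lower bound in Section 2, give matching designs in Section 3, and compare them with the allocation of Hu et al. in Section 4.

### 1.1 Related work

Minimax-regret treatment choice and trial design were developed by Manski (2004) and Manski and Tetenov (2016). Allocation across groups is studied by Hu et al. (2024) and, for population-weighted regret with several treatments, by Shahverdikondori et al. (2026).

With equal variances, our criterion is the simple regret of the thresholding bandit problem (Locatelli et al., 2016). The closest earlier result is that of Cheshire et al. (2020), who show that the minimax rate is $\sqrt{G\log G/N}$ up to constants. At that resolution, fixed and adaptive designs cannot be told apart. Our bounds identify the term in which they differ and its dependence on the number of waves. Ouhamma et al. (2021) and Maiti et al. (2026) study gains from adaptivity under other losses. An entropy of variances appears, up to constant factors, in the work of Zhou and Tian (2022) on top-$m$ arm identification. A related entropy of gaps governs best-arm identification (Chen and Li, 2016; Aronow et al., 2026).

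Our designs borrow from the problem of Kiefer and Weiss (1957), which asks for a single test with given error rates and the smallest worst-case expected sample size. Our fully sequential rule is the triangular test of Anderson (1960) and Lorden (1976). Its second-order saving for a single test is classical (Huffman, 1983; Dragalin and Novikov, 1987). The idea of imitating a sequential test in three stages is due to Lorden (1983), and optimal two-stage normal tests were studied by Hald (1975). We add lower bounds for many groups that share one budget, which allow arbitrary dependence between the groups' enrollment and need no indifference zone. We also derive the two-wave constant $\gamma_2$, which we are not aware of having appeared before.

## 2 A Lower Bound for Adaptive Sample Selection

There are $G\ge2$ groups. Participants are independent, and in group $g$ their potential outcomes satisfy

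$$Y(0)\sim\mathcal N(b_g-\tau_g/2,\,s_{0,g}^2),\qquad Y(1)\sim\mathcal N(b_g+\tau_g/2,\,s_{1,g}^2).$$

The variances are known and positive, while $\tau,b\in\mathbb R^G$ are unknown. Participants are enrolled in pairs from the same group, one treated and one control. With $v_g=2(s_{0,g}^2+s_{1,g}^2)$, the difference in means $\hat\tau_g$ based on $n$ participants has variance $v_g/n$. After the trial the experimenter chooses $\delta\in\{0,1\}^G$, and group $g$ incurs regret $R_g=\tau_g\{I(\tau_g>0)-\delta_g\}$.

**Definition 1.** A *$w$-wave design with budget $N$* enrolls in at most $w$ waves. The number of pairs taken from each group in a wave may depend on all earlier outcomes and on an independent random seed. At most $N$ participants are enrolled on every sample path. The case $w=\infty$ places no limit on the number of waves. The minimax ex post regret is

$$H_w(N)=\inf\ \sup_{\tau,b}\ \mathbb E\Big[\max_gR_g\Big],$$

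where the infimum is over all such designs and all decision rules.

Our bounds are expressed through

$$
V=\sum_gv_g,\qquad p_g=\frac{v_g}V,\qquad \ell_g=\log\frac1{p_g},
$$

$$
\mathcal E=\sum_gp_g\ell_g,\qquad J=\sum_gp_g\sqrt{2\ell_g},\qquad K=12(1+\mathcal E).
$$

Here $\mathcal E$ is the entropy of the variance shares, and $J\le\sqrt{2\mathcal E}$. Throughout, $Z$ is standard normal with density $\phi$ and distribution function $\Phi$, and $C$ is a universal constant that may change from line to line. For $r>0$ and $y\ge0$, let

$$
f_r(y)=\begin{cases}\tfrac12\big(r-\sqrt{r^2-y^2}\big),&y<r,\\ r,&y\ge r,\end{cases}
$$

$$
F(c)=\mathbb E f_c(|Z|)=2c\,\Phi(-c)+c^2\int_0^1\big(1-\sqrt{1-z^2}\big)\phi(cz)\,dz .
$$

The function $f_r(y)$ is nondecreasing in $y$, lies in $[0,y]$, and is homogeneous of degree one in $(r,y)$. The function $F$ is smooth and vanishes at $0$ and $\infty$, so it has a maximizer $c_*$. Define

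$$\gamma_1=0,\qquad\gamma_2=F(c_*),\qquad\gamma_w=\mathbb E|Z|=\sqrt{2/\pi}\quad(3\le w\le\infty).$$

Numerically, $c_*\approx0.87$ and $\gamma_2\approx0.385$. The strict ordering $\gamma_1<\gamma_2<\gamma_3$ does not depend on this evaluation. Indeed, $cI(y\ge c)\le f_c(y)\le\frac y2+\frac c2I(y\ge c)$ gives $2C_0\le\gamma_2\le C_0+\gamma_3/2$, where $C_0=\max_cc\,\Phi(-c)\approx0.17$ is the constant in Hu et al. (2024).

**Theorem 2.1.** *In the Gaussian model above, for every $N\ge1$ and $1\le w\le\infty$,*

$$H_w(N)^2\ \ge\ \frac{2V}N\Big(\mathcal E-\gamma_wJ-7\log K\Big).$$

All of our proofs use the following change of scale. Fix $\Delta>0$. After $n$ participants from group $g$, put $u=n\Delta^2/v_g$ and $X_g(u)=u\hat\tau_g/\Delta$. These are the values, on a grid of mesh $2\Delta^2/v_g$, of

$$X_g(u)=\mu_gu+B_g(u),\qquad\mu_g=\tau_g/\Delta,$$

where the $B_g$ are independent standard Brownian motions. If group $g$ is followed until time $u_g$, the budget constraint reads

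$$\sum_gp_g\frac{u_g}2\le\frac{N\Delta^2}{2V}.\tag{1}$$

We call $S_g(u)=|X_g(u)|+u/2$ the *evidence* in group $g$. It is the log-likelihood ratio of $\mu_g=0$ against the less likely of $\mu_g=\pm1$.

We give the main argument here and prove its three lemmas in the supplement.

*Proof of Theorem 2.1.* Take $b_g=\tau_g(s_{1,g}^2-s_{0,g}^2)/v_g$. Within a pair, $s_{0,g}^2Y(1)+s_{1,g}^2Y(0)$ is then centered and independent of the treated-minus-control difference. Its law does not involve $\tau$, so it can be absorbed into the seed. We may therefore assume that the design observes only the $X_g$.

Let $\beta=\mathcal E-\gamma_wJ-6\log K$. There is nothing to prove unless $\beta>0$. Set $\Delta^2=2V\beta/N$, so that the right side of (1) equals $\beta$. Draw the $\mu_g$ independently, equal to $0$ with probability $1-1/K$ and to each of $\pm1$ with probability $1/(2K)$. Then $\max_gR_g=\Delta$ outside the event $\mathcal A$ that all regrets are zero.

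Define

$$M_g(u)=1-\frac1K+\frac{e^{-u/2}\cosh X_g(u)}K,\qquad q_g=\frac{e^{-S_g(u_g)}}{2K\,M_g(u_g)},\qquad\bar q_g=\mathbb E[q_g\mid\mathcal F].$$

For $w\ge3$, $\mathcal F$ is generated by the seed and all the data. For $w\le2$, it is generated by the seed and the first wave, where a one-wave design is viewed as a two-wave design whose first wave is empty.

**Lemma 2.2.** $\mathbb P(\mathcal A\mid\mathcal F)\le\exp(-\sum_g\bar q_g)$.

Call group $g$ *settled* if $\bar q_g\le p_g\ell_g$. Call it *quiet* if $\mu_g=0$ and $\sup_ue^{-u/2}\cosh B_g(u)\le K$. Put

$$a_g=\Big(\ell_g-\log\big\{24K(1+\ell_g)^2\big\}\Big)^+\in[0,\ell_g].$$

The next lemma bounds the cost of settling a quiet group. It is the step in which $\gamma_w$ appears.

**Lemma 2.3.** *There are random variables $\xi_g\ge0$ such that every quiet, settled group has $u_g/2\ge a_g-\xi_g$, and $\mathbb E\exp(\sum_gp_g\xi_g)\le3\exp(\gamma_wJ)$.*

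**Lemma 2.4.** *The sum $Q=\sum_{g\text{ not quiet}}p_g\ell_g$ satisfies $\mathbb Ee^Q\le2$.*

By Jensen's inequality, $\sum_gp_ga_g\ge\mathcal E-\log\{24K(1+\mathcal E)^2\}\ge\mathcal E-3\log K$. Also, the sum of $p_g\ell_g$ over unsettled groups is at most $\sum_g\bar q_g$. Summing the inequality of Lemma 2.3 over the quiet, settled groups and using (1) gives

$$\beta\ \ge\ \mathcal E-3\log K-\sum_g\bar q_g-Q-\sum_gp_g\xi_g .$$

Hence at least one of the following events occurs:

$$\sum_g\bar q_g\ge\log K,\qquad Q\ge\log K,\qquad\sum_gp_g\xi_g\ge\gamma_wJ+\log K .$$

By Lemma 2.2, the first occurs together with $\mathcal A$ with probability at most $1/K$. By Markov's inequality, the other two have probabilities at most $2/K$ and $3/K$. Thus $\mathbb P(\mathcal A)\le6/K$, and $H_w(N)\ge\Delta(1-6/K)$. Finally, $\beta(1-6/K)^2\ge\beta-12\mathcal E/K\ge\beta-\log K$. ∎

Intuitively, the adversary hides a few real effects among many groups in which the treatment does nothing. To rule out a costly mistake, the experimenter must collect evidence of about $\ell_g$ in nearly every null group. Evidence comes from sample size, through $u/2$, and from luck, through $|X_g(u)|\approx\sqrt{2\ell_g}\,|Z|$. The constant $\gamma_w$ measures how much of this luck can be converted into saved participants with $w$ waves.

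## 3 Simple Designs as Near-Minimax Solutions

We now show that both main terms of Theorem 2.1 can be attained. Proofs are in the supplement.

### 3.1 Entropy Selection

For a fixed allocation $\mathbf n$, let $H(\mathbf n)$ be its worst-case ex post regret under the best decision rule.

**Theorem 3.1.** *In the model of Section 2, let $N>2G$ and $\kappa=\log(e+\mathcal E)$. The allocation*

$$n_g^{\mathrm{ent}}=2\left\lceil\frac{N-2G}2\cdot\frac{p_g(\ell_g+\kappa)}{\mathcal E+\kappa}\right\rceil,\qquad g=1,\dots,G,$$

*uses at most $N$ participants, and the decisions $\delta_g=I(\hat\tau_g>0)$ guarantee*

$$H(\mathbf n^{\mathrm{ent}})^2\le\frac{2V}{N-2G}\big(\mathcal E+\kappa+1\big).$$

Compared with variance-proportional selection, this rule moves participants toward low-variance groups. Each such group is another opportunity for a mistake, and it is inexpensive to make that mistake unlikely.

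### 3.2 Enrollment in Waves

We first describe rules for a single group with evidence target $L\ge27$. A fixed design would run until time $2L$. Each rule below stops at a time $U\in[L,2L]$ and treats the group if $X(U)>0$.

**Two waves.** Let $r=\min(c_*\sqrt{2L},L/2)$. Sample until $u_1=2L-2r$ and observe $y=|X(u_1)|$. Stop if $y\ge r$. Otherwise sample for a further time $r+\sqrt{r^2-y^2}$.

**Three waves.** Let $r=\sqrt{2L\log L}$ and $m=\sqrt{2r\log L}$. Sample until $u_1=2L-2r$, observe $y=|X(u_1)|$, and put $d=(\min(y,r)-m)^+$. Next, sample until $u_2=2L-2d$. Stop if $|X(u_2)|\ge d$, and otherwise continue until $2L$.

**Unlimited waves.** Stop at $U=\inf\{u\ge L:S(u)\ge L\}$.

The full design runs the chosen rule in every group with target $L_g=\ell_g+12\log K$. The scale $\Delta$ is chosen so that the budget is unlikely to run out. If it would run out, the trial ends and decisions are based on the first wave.

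**Theorem 3.2.** *In the model of Section 2, for every $N>2G$,*

$$H_w(N)^2\le\frac{2V}{N-2G}\Big(\mathcal E-\gamma_wJ+C\rho_w\Big),\qquad\rho_w=\begin{cases}\log K,&w\in\{1,2,\infty\},\\ \log K+J^{2/3},&3\le w<\infty.\end{cases}$$

The third wave is rarely used in any given group, yet it roughly doubles the gain. With only two waves, the second must be long enough to protect against an unlikely reversal of the first-wave estimate. With a third wave in reserve, the experimenter pays for that protection only when a reversal occurs.

## 4 Case Study: Equal and Unequal Variances

### 4.1 Equal Variances

**Corollary 4.1.** *Suppose that all $v_g$ are equal, $G\to\infty$ and $N/(G\sqrt{\log G})\to\infty$. Then, uniformly in $1\le w\le\infty$,*

$$H_w(N)=\sqrt{V/N}\,\Big(\sqrt{2\log G}-\gamma_w+o(1)\Big).$$

*Proof.* Here $J=\sqrt{2\log G}$ and $2\mathcal E=J^2$. By Theorems 2.1 and 3.2,

$$NH_w(N)^2/V=\{1+O(G/N)\}\{J^2-2\gamma_wJ+O(J^{2/3})\}.$$

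Take square roots and use $JG/N\to0$. ∎

### 4.2 Unequal Variances

The egalitarian allocation of Hu et al. (2024) is $n_g^\ddagger=2\lfloor p_gN/2\rfloor$. Squared regret scales as $1/N$, so the ratios below can be read as ratios of required sample sizes.

**Corollary 4.2.** *Suppose that $G\to\infty$ and $N\min_gp_g\to\infty$. For every $w$, the ratio $H(\mathbf n^\ddagger)^2/H_w(N)^2$ is of order $\log G/(1+\mathcal E)$. If in addition $\mathcal E\to\infty$, it equals $(1+o(1))\log G/\mathcal E$.*

If the variances are within a bounded factor of one another, then $\mathcal E=\log G-O(1)$. In that case $\mathbf n^\ddagger$ is first-order optimal, even among fully sequential designs. If $v_g\propto1/g$, then $\mathcal E\sim\frac12\log G$, and half as many participants suffice. If $v_g\propto1/g^2$, the entropy is bounded and the saving is a factor of order $\log G$, the largest possible.

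## 5 Discussion

We have bounded how far egalitarian sample selection can be improved when the worst-off group is identified after the trial. Table 1 summarizes the results. When the entropy is large, the leading term is already attained by a fixed allocation, and the number of waves determines the coefficient of $J$.

| Waves | Design | Gain in standard errors |
|---|---|---|
| 1 | Entropy selection | $0$ |
| 2 | Stop, or sample a further $r+\sqrt{r^2-y^2}$ | $\max_cF(c)\approx0.385$ |
| 3 | Predict the stopping time, then check it | $\sqrt{2/\pi}\approx0.798$ |
| Unlimited | Triangular boundary | $\sqrt{2/\pi}\approx0.798$ |

*Table 1: The largest possible gain over fixed designs, in the equal-variance limit of Corollary 4.1.*

Although Theorem 2.1 holds for every $G$, its remainder is not optimized, and the bound is informative only at very large entropy. It identifies limiting constants and does not give numerical guidance for a trial with a handful of groups. We also have not determined the exact order of the gap between three waves and unlimited waves. Finally, the constants rely on Gaussian outcomes with known variances, and it would be useful to learn how they change when the variances must be estimated.

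## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.

Anderson, T. W. (1960). A modification of the sequential probability ratio test to reduce the sample size. *Ann. Math. Statist.* 31.

Aronow, P. M., Kallus, N. and Lopatto, P. (2026). A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.

Chen, L. and Li, J. (2016). Open problem: Best arm identification: Almost instance-wise optimality and the gap entropy conjecture. *COLT*.

Cheshire, J., Ménard, P. and Carpentier, A. (2020). The influence of shape constraints on the thresholding bandit problem. *COLT*.

Dragalin, V. P. and Novikov, A. A. (1987). Asymptotic solution of the Kiefer–Weiss problem for processes with independent increments. *Theory Probab. Appl.* 32.

Hald, A. (1975). Optimum double sampling tests of given strength I. The normal distribution. *J. Amer. Statist. Assoc.* 70.

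Hu, Y., Zhu, H., Brunskill, E. and Wager, S. (2024). Minimax-regret sample selection in randomized experiments. *EC '24*; arXiv:2403.01386.

Huffman, M. D. (1983). An efficient approximate solution to the Kiefer–Weiss problem. *Ann. Statist.* 11.

Kiefer, J. and Weiss, L. (1957). Some properties of generalized sequential probability ratio tests. *Ann. Math. Statist.* 28.

Locatelli, A., Gutzeit, M. and Carpentier, A. (2016). An optimal algorithm for the thresholding bandit problem. *ICML*.

Lorden, G. (1976). 2-SPRT's and the modified Kiefer–Weiss problem of minimizing an expected sample size. *Ann. Statist.* 4.

Lorden, G. (1983). Asymptotic efficiency of three-stage hypothesis tests. *Ann. Statist.* 11.

Maiti, A., Xu, Y. and Jamieson, K. (2026). On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.

Manski, C. F. (2004). Statistical treatment rules for heterogeneous populations. *Econometrica* 72.

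Manski, C. F. and Tetenov, A. (2016). Sufficient trial size to inform clinical practice. *PNAS* 113.

Ouhamma, R., Degenne, R., Gaillard, P. and Perchet, V. (2021). Online sign identification: Minimization of the number of errors in thresholding bandits. *NeurIPS*.

Shahverdikondori, M., Etesami, J. and Kiyavash, N. (2026). Active context selection improves simple regret in contextual bandits. arXiv:2605.20040.

Zhou, R. and Tian, C. (2022). Approximate top-$m$ arm identification with heterogeneous reward variances. *AISTATS*.

# Supplemental Materials

## A Proof of Theorems

We write $\mathbb E_0$ for expectation under zero drift. Both upper bounds use the inequality

$$\mathbb E\max_g\frac{R_g}\Delta\le1+\sum_g(|\mu_g|-1)^+\,\mathbb P(R_g>0).\tag{S1}$$

### A.1 Proof of Theorem 3.1

Rounding adds at most $2G$ participants, so the allocation is feasible. Take $\Delta^2=2V(\mathcal E+\kappa)/(N-2G)$ and $L_g=\ell_g+\kappa\ge1$. Then $u_g\ge2L_g$. For $\mu>1$,

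$$(\mu-1)\Phi(-\mu\sqrt{u_g})\le\tfrac12(\mu-1)e^{-\mu^2L_g}\le\tfrac12e^{-L_g}(\mu-1)e^{-2(\mu-1)}\le\frac{e^{-L_g}}{4e}.$$

By (S1), the regret is at most $\Delta(1+x)$, where $x=1/\{4e(e+\mathcal E)\}$. Since $\mathcal E+\kappa\le2(e+\mathcal E)$ and $(1+x)^2\le1+3x$, we obtain $(\mathcal E+\kappa)(1+x)^2\le\mathcal E+\kappa+1$. ∎

### A.2 Proof of Theorem 3.2

Theorem 3.1 covers $w=1$, and $H_w$ is nonincreasing in $w$. It therefore suffices to treat $w\in\{2,3,\infty\}$.

**Lemma A.1.** *For $L\ge27$, each rule of Section 3.2 has the following properties.*

1. *It satisfies $L\le U\le2L$ and $\mathbb E_0e^{-S(U)}\le e^{-L}$. Its first wave has a deterministic length of at least $L$.*
2. *There is a random variable $\zeta\ge0$, whose law does not depend on $\mu$, such that $L-U/2$ stochastically dominates $\zeta$ under every drift $\mu$.*
3. *This variable satisfies $\mathbb E\zeta^2\le2L$ and $\mathbb E\zeta\ge\gamma_w\sqrt{2L}-C$, with $C$ replaced by $CL^{1/3}$ when $w=3$.*

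Apply the lemma with $L_g=\ell_g+12\log K\ge27$, and let the resulting $\zeta_g$ be independent. Set

$$\beta=\sum_gp_g(L_g-\mathbb E\zeta_g)+11\log K,\qquad\Delta^2=\frac{2V\beta}{N-2G}.$$

*Implementation.* The seed is used to fill in $X_g$ between grid points with independent Brownian bridges. This requires no knowledge of $\mu_g$, and observing $X_g$ on $[0,u]$ costs at most $uv_g/\Delta^2+2$ participants. All groups take their first wave together. This wave fits within the budget, because $L_g-\mathbb E\zeta_g\ge\mathbb E_0U_g/2$, which is at least half the first-wave length.

For $w=2,3$, later waves also run in parallel across groups. For $w=\infty$, groups are continued one pair at a time. If a wave would exceed the budget, we *abort* and set $\delta_g=I(X_g(L_g)>0)$ for all $g$.

*Probability of aborting.* Define each $U_g$ from the complete path $X_g$, so that the $U_g$ are independent. Aborting implies $\sum_gp_gU_g/2>\beta$. For $\lambda\ge0$, nonnegativity of $\zeta$ gives

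$$\mathbb Ee^{-\lambda\zeta}\le\exp(-\lambda\mathbb E\zeta+\lambda^2\mathbb E\zeta^2/2).$$

Moreover, $\sum_gp_g^2L_g\le1/e+12\log K\le13\log K$. Stochastic dominance and Chernoff's bound now yield

$$\mathbb P(\text{abort})\le\mathbb P\Big(\sum_gp_g(\zeta_g-\mathbb E\zeta_g)<-11\log K\Big)\le\exp\Big(-\frac{121\log^2K}{4\sum_gp_g^2L_g}\Big)\le K^{-2}.$$

*Regret when the trial is completed.* For $\mu>1$, a change of measure and $S(U)\ge1$ give

$$\mathbb P_\mu(X(U)\le0)=\mathbb E_0\big[e^{\mu X(U)-\mu^2U/2};X(U)\le0\big]\le\mathbb E_0e^{-\mu S(U)}\le e^{-(\mu-1)}e^{-L}.$$

The case $\mu<-1$ is symmetric. By (S1), completed trials contribute at most $\Delta(1+\sum_ge^{-L_g})=\Delta(1+K^{-12})$.

*Regret when the trial is aborted.* In this case $R_g/\Delta\le|Z_g|/\sqrt{L_g}$, where $Z_g=B_g(L_g)/\sqrt{L_g}$. Using $z^+\le2e^{z/4}$,

$$\mathbb E\max_g\frac{Z_g^2}{L_g}\le4+\sum_g\mathbb E(Z_g^2-4L_g)^+\le4+2\sqrt2\sum_ge^{-L_g}\le5 .$$

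By Cauchy–Schwarz, aborted trials contribute at most $\Delta\sqrt5/K$.

Altogether, $H_w(N)\le\Delta(1+3/K)$. Since $\beta\le\mathcal E+23\log K$, we have $\beta(1+3/K)^2\le\beta+C$. Finally, Lemma A.1 gives $\beta\le\mathcal E-\gamma_wJ+C\rho_w$. For $w=3$, this last step uses $\sum_gp_g\ell_g^{1/3}\le J^{2/3}$, which follows from Jensen's inequality. ∎

### A.3 Proof of Corollary 4.2

We first show that $H(\mathbf n^\ddagger)^2=(1+o(1))\,2V\log G/N$. Under $\mathbf n^\ddagger$, each $\hat\tau_g$ has variance between $V/N$ and $(1+o(1))V/N$. The sign rule has $R_g\le|\hat\tau_g-\tau_g|$, so the upper bound follows from $\mathbb E\max_g|Z_g|\le\sqrt{2\log(2G)}$.

For the lower bound, choose $b$ as in the proof of Theorem 2.1, so that $(\hat\tau_g)$ is sufficient. This vector can be simulated by adding noise to a trial with one pair per group and common parameter $v_g'=2V/N$. That trial has entropy $\log G$ and $V'/N'=V/N$. Theorem 2.1 with $w=1$ gives the claim.

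If $\mathcal E\to\infty$, Theorems 2.1 and 3.1 give $H_w(N)^2=(1+o(1))\,2V\mathcal E/N$. For $N\ge4G$, they also show that $H_w(N)^2$ is at most of order $V(1+\mathcal E)/N$, and at least of that order once $\mathcal E$ exceeds a universal constant.

It remains to bound $H_w(N)$ from below when $\mathcal E$ is bounded. Take $\Delta^2=V/N$. By (1), some group has $\mathbb E_0u_g\le1$, and Wald's identity then gives $\mathbb E_0|X_g(u_g)|\le1$. Let $\mu_g=\pm1$ with equal probability, and let all other effects vanish. The probability of an error in group $g$ is at least $\frac12\mathbb E_0e^{-S_g(u_g)}$, which by Jensen's inequality is at least $\frac12e^{-3/2}$. Hence $H_w(N)\ge0.11\sqrt{V/N}$. ∎

## B Proof of Lemmas

*Proof of Lemma 2.2.* Given the seed, the likelihood of the data relative to $\mu=0$ is

$$\prod_g\exp\{\mu_gX_g(u_g)-\mu_g^2u_g/2\},$$

whatever the design. The $\mu_g$ are therefore independent under the posterior, and $q_g$ is the smaller of the posterior probabilities of $\mu_g=1$ and $\mu_g=-1$. For any decision, the posterior probability of $\mathcal A$ is at most $\prod_g(1-q_g)$. This proves the lemma for $w\ge3$.

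For $w\le2$, the final times $u_g$ are $\mathcal F$-measurable. Given $\mathcal F$, the effects and the second-wave noise are independent across groups, and hence so are the $q_g$. Thus $\mathbb P(\mathcal A\mid\mathcal F)\le\prod_g(1-\bar q_g)$. ∎

The two-wave arguments need an estimate of $k(y,t)=\mathbb E\exp(-|y+\sqrt tZ|-t/2)$ for $y,t\ge0$. Define $\Lambda(y,t)=y$ for $t\le y$, and $\Lambda(y,t)=t/2+y^2/(2t)$ for $t>y$.

**Lemma B.1.** *For $y,t\ge0$,*

$$\frac{e^{-\Lambda(y,t)}}{3(1+\sqrt t)}\le k(y,t)\le e^{-\Lambda(y,t)} .$$

*Moreover, for $r>0$, we have $\Lambda(y,t)\ge r$ if and only if $t/2\ge r-f_r(y)$.*

*Proof.* The bounds are immediate when $t=0$, so let $t>0$. For $\lambda\in[0,1]$, the inequality $-|x|\le-\lambda x$ gives $k\le\exp(-\lambda y+\lambda^2t/2-t/2)$. Taking $\lambda=\min(1,y/t)$ proves the upper bound.

For the lower bound, restrict the expectation to $y+\sqrt tZ>0$. This gives

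$$k\ge e^{-y}\Phi\big((y-t)/\sqrt t\big)\ge e^{-y}\Phi(-z),\qquad z=(t-y)^+/\sqrt t\le\sqrt t .$$

Now use the Mills ratio bound $\Phi(-z)\ge\phi(z)/(1+z)$ and the identity $y+z^2/2=\Lambda(y,t)$.

For the last claim, both conditions always hold if $y\ge r$. If $y<r$, then $\Lambda\ge r$ means that $t>y$ and $t^2-2rt+y^2\ge0$. The smaller root of this quadratic is at most $y$, so the condition is $t\ge r+\sqrt{r^2-y^2}=2\{r-f_r(y)\}$. ∎

*Proof of Lemma 2.3.* Condition on the seed throughout. In a quiet group, $X_g=B_g$ and $M_g\le2$ at all times.

*Case $w\ge3$.* Let $T_g=\inf\{u:|B_g(u)|+u/2\ge a_g\}$ and $\xi_g=|B_g(T_g)|$. Then $T_g\le2a_g\le2\ell_g$. A quiet, settled group has $e^{-S_g(u_g)}/(4K)\le p_g\ell_g$, and hence $S_g(u_g)\ge a_g$. Therefore

$$u_g/2\ge T_g/2=a_g-\xi_g .$$

Optional stopping for the submartingale $|B_g|$ gives $\mathbb E\xi_g\le\gamma_w\sqrt{2\ell_g}$.

*Case $w\le2$.* Let $u_g'$ be the first-wave length, which is fixed given the seed. Write $t=u_g-u_g'$, $y=|X_g(u_g')|$ and $r=a_g-u_g'/2$. If $r\le0$, take $\xi_g=0$ and $T_g=0$; the required inequality is then immediate. Otherwise take

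$$\xi_g=f_r(|B_g(u_g')|),\qquad T_g=u_g'\le2\ell_g .$$

Given $\mathcal F$, the law of $X_g(u_g)$ has density $M_g(u_g)/M_g(u_g')$ relative to $\mathcal N(X_g(u_g'),t)$. Consequently,

$$\bar q_g=\frac{e^{-u_g'/2}\,k(y,t)}{2K\,M_g(u_g')}.$$

Consider a quiet, settled group. If $u_g\ge2\ell_g$, there is nothing to prove. Otherwise $1+\sqrt t\le2(1+\ell_g)$, and Lemma B.1 gives

$$p_g\ell_g\ge\bar q_g\ge\frac{\exp\{-u_g'/2-\Lambda(y,t)\}}{24K(1+\ell_g)}.$$

It follows that $\Lambda(y,t)\ge r$. By Lemma B.1 again,

$$u_g/2=a_g-r+t/2\ge a_g-\xi_g .$$

If $u_g'=0$, as is always the case when $w=1$, then $\xi_g=0$. Otherwise homogeneity gives $\mathbb E\xi_g=\sqrt{u_g'}\,F(r/\sqrt{u_g'})\le\gamma_2\sqrt{2\ell_g}$.

*The exponential moment.* In every case $\xi_g$ is a function of $B_g$ alone, so the $\xi_g$ are independent. They satisfy $\mathbb E\xi_g\le\gamma_w\sqrt{2\ell_g}$ and $\xi_g\le|B_g(T_g)|$ for a stopping time $T_g\le2\ell_g$.

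Let $\psi(z)=e^z-1-z$ and $x_g=p_g\sqrt{2\ell_g}\le1$. Since $\psi(p_g|B_g|)$ is a submartingale,

$$\mathbb E\psi(p_g\xi_g)\le\mathbb E\psi(x_g|Z|)\le x_g^2\,\mathbb E\psi(|Z|)\le x_g^2,$$

where we used $\mathbb E\psi(|Z|)=2\sqrt e\,\Phi(1)-1-\sqrt{2/\pi}<1$. Hence $\mathbb Ee^{p_g\xi_g}\le\exp(\gamma_wx_g+x_g^2)$. The lemma follows because $\sum_gx_g=J$, $\sum_gx_g^2\le2/e$ and $e^{2/e}<3$. ∎

*Proof of Lemma 2.4.* The process $e^{-u/2}\cosh B_g(u)$ is a nonnegative martingale started at $1$, so it exceeds $K$ with probability at most $1/K$. Groups thus fail to be quiet independently, each with probability at most $2/K$. Since $p_g\ell_g\le1$,

$$\mathbb Ee^Q\le\prod_g\Big\{1+\frac2K\big(e^{p_g\ell_g}-1\big)\Big\}\le e^{4\mathcal E/K}\le e^{1/3}<2.\qquad∎$$

*Proof of Lemma A.1.* For $L\ge27$ we have $\sqrt{2L\log L}\le L/2$. The claims about $U\in[L,2L]$ and the first-wave length then follow from the definitions. We also use the fact that, at a fixed time, $|X(u)|$ is stochastically smallest when $\mu=0$.

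*Two waves.* The second-wave length $t$ satisfies $t/2=r-f_r(y)$. Lemma B.1 therefore gives

$$\mathbb E_0[e^{-S(U)}\mid y]=e^{-(L-r)}k(y,t)\le e^{-L}.$$

The saving $L-U/2=f_r(y)$ is nondecreasing in $y$, so we may take $\zeta=f_r(\sqrt{u_1}|Z|)$. Then $\mathbb E\zeta^2\le u_1\le2L$ and $\mathbb E\zeta=\sqrt{u_1}\,F(r/\sqrt{u_1})$. We have $\sqrt{u_1}=\sqrt{2L}-O(1)$ and $r/\sqrt{u_1}=c_*+O(L^{-1/2})$. Since $F$ is smooth, $\mathbb E\zeta\ge\gamma_2\sqrt{2L}-C$.

*Three waves.* By construction $S(U)\ge L$, and the saving is $d\cdot I(|X(u_2)|\ge d)$. Suppose first that $\mu=0$, and condition on $X(u_1)$. If $d>0$, the event $|X(u_2)|<d$ requires an increment of more than $m$ toward zero over a time of at most $2r$. Its probability is at most $e^{-m^2/(4r)}=L^{-1/2}$.

Under drift $\mu$, the pair $(|X(u_1)|,|X(u_2)|)$ has density $e^{-\mu^2u_2/2}\cosh(\mu|X(u_2)|)$ relative to its law under zero drift. Given $y$, this density is nondecreasing in $|X(u_2)|$. The conditional probability of $|X(u_2)|<d$ given $y$ is therefore still at most $L^{-1/2}$.

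As $d$ is nondecreasing in $y$, we may take $\zeta$ to be $(\min(\sqrt{u_1}|Z|,r)-m)^+$ times an independent Bernoulli variable with mean $1-L^{-1/2}$. Then $\mathbb E\zeta^2\le2L$, and

$$\mathbb E\zeta\ge\gamma_3\sqrt{u_1}-\mathbb E(\sqrt{2L}\,|Z|-r)^+-m-\sqrt2 .$$

Here $\sqrt{u_1}\ge\sqrt{2L}-2\sqrt{\log L}$, the expectation on the right is at most $2\sqrt{2L}\,\phi(\sqrt{\log L})\le2$, and $m\le CL^{1/3}$.

*Unlimited waves.* Again $S(U)\ge L$. For $u\ge L$, the event $\{U>u\}$ says that $|X(s)|<L-s/2$ for all $s\in[L,u]$. This is a symmetric convex set of paths. Anderson's (1955) inequality states that shifting a centered Gaussian process cannot increase the probability of such a set. We may therefore take $\zeta=L-U/2$ under zero drift.

In that case $|B(U)|-\zeta=(|B(L)|-L/2)^+\ge0$, so $\mathbb E\zeta^2\le\mathbb EB(U)^2\le2L$. Using $z^+\le e^{z-1}$,

$$\mathbb E|B(U)|-\mathbb E\zeta\le2\,\mathbb Ee^{B(L)-L/2-1}=2/e .$$

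Since $2L-U=2\zeta$, the strong Markov property gives, with $Z$ independent of the path up to time $U$,

$$\mathbb E|B(2L)|-\mathbb E|B(U)|=2\,\mathbb E\big(\sqrt{2\zeta}\,Z-|B(U)|\big)^+\le2\,\mathbb Ee^{\sqrt{2\zeta}Z-\zeta-1}=2/e .$$

Adding the two bounds yields $\mathbb E\zeta\ge\gamma_\infty\sqrt{2L}-4/e$. ∎
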